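\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Wel}{\mathrm{Wel}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Usec}{\underline{U}_{\eps}}

\title{Revenue equivalence for no-regret sellers in repeated auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller who learns her auction from the bids of $K$ patient buyers, each of whom commits to a bidding strategy. For a few particular learning rules, such buyers are known to bring the revenue back to that of the second price auction without reserve. We prove that this happens for every no-regret algorithm and in every equilibrium. If the algorithm has average regret $\eps$ against truthful bidders, its equilibrium revenue is within $5W\min\{1,K\eps/W\}^{1/4}$ of the second price revenue, where $W$ is the optimal welfare. The buyers may have different, private and irregular value distributions, drawn independently from a common population. The bound is tight up to an absolute constant for all $K$ and $\eps$. It rests on an exact solution of the buyer's robust Stackelberg problem. We also determine how much commitment is needed: the equivalence survives about $\log_2\ln(1/\eps)$ adaptive revisions of the strategies, and no more.
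\end{abstract}

\section*{Introduction}

An advertising platform sells to the same buyers over and over, and it can use their bids to tune its auction. Myerson \cite{myerson} identified the best auction for given value distributions, and this auction can be learned from truthful bids at a nearly optimal rate \cite{ghz}. A patient buyer, however, has no reason to supply truthful data. He chooses the distribution that the seller will learn, which makes him the leader of a Stackelberg game.

One line of work takes the side of the seller. Amin, Rostamizadeh and Syed \cite{amin} showed that she can learn from an impatient buyer, but suffers linear regret in the worst case against a patient one. With several buyers, she can price each one from the bids of the others \cite{kanoria,epasto}. This relies on some similarity between the buyers, or on no buyer being important.

A second line of work computes the equilibria among the buyers. Tang and Zeng \cite{tang} showed that if the seller runs Myerson's auction for the exact bid distributions, the buyers are in effect playing a first price auction; see also \cite{abeille,dlx}. With identical buyers, revenue thus falls to that of the second price auction without reserve. The same revenue, or less, appears in symmetric equilibria of several other rules, including monopoly reserves \cite{tang,nedelec}. Calauz\`enes, Nedelec, Perchet and El Karoui \cite{source} asked whether the buyers' advantage survives under realistic conditions. They extended the equilibrium to a seller who first explores, for identical buyers restricted to thresholding strategies. They showed that a single buyer's strategy tolerates sampling error, ignorance of the competition and two changes of auction format. They left open the game in which the seller may change her mechanism at any time and the buyers may update their strategies.

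Each of these equilibrium results starts from a formula for the seller's response to exactly known bid distributions. They leave room for a cleverer algorithm, which would learn the optimal auction from truthful buyers and still resist strategic ones. It could, for instance, spend its small regret on punishing suspicious bids. We answer the following questions.
\begin{enumerate}
\item What can a buyer guarantee if all he knows about the algorithm is its regret?
\item Can any no-regret algorithm beat the second price auction, in any equilibrium? How much regret does a given gain require?
\item Does the answer persist if the seller only learns reserve prices, or if the buyers revise their strategies as they go?
\end{enumerate}

\section{Framework and main results}\label{sec:framework}

There are $K\ge2$ risk-neutral buyers, and values and bids lie in $[0,1]$. At the start, each buyer privately draws a value distribution, independently of the others. His values are then i.i.d.\ samples from it. Let $F_i$ be the law of the value of buyer $i$, averaged over the first draw. We say that \emph{distributions are known} if the first draw is deterministic, and that the buyers come from a \emph{common population} if $F_1=\dots=F_K=F$. A common population can produce very unequal markets, including markets with a dominant buyer.

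A \emph{plan} is a possibly randomized map from values to bids, applied independently in each round. It is \emph{monotone} if value and bid are comonotone. As in \cite{source,tang}, each buyer commits to a plan. A \emph{strategy} selects the plan from the buyer's value distribution and private randomness. An auction is \emph{truthful} if it is dominant-strategy incentive compatible and individually rational, with nonnegative payments. Auctions may be randomized.

\begin{definition}
Let $\eps>0$. A truthful auction is \emph{$\eps$-optimal} for a profile of independent bid distributions if no truthful auction earns more than $\eps$ above it in expectation. An \emph{$\eps$-regret seller} assigns an $\eps$-optimal auction to every profile of bid distributions.
\end{definition}

\paragraph{Learning algorithms are $\eps$-regret sellers.} Take any algorithm that chooses a truthful auction in each of $T$ rounds from the earlier bids. The auction it runs in a uniformly random round is a randomized truthful auction, whose law depends only on the bid distributions. That auction has the same expected payoffs as an average round. So the algorithm is an $\eps$-regret seller as soon as its expected regret against truthful buyers is at most $\eps T$ for all distributions. Exploration, sampling error and changes of format are all absorbed in $\eps$. For fixed $K$, the rate $\eps=\tilde O(T^{-1/2})$ is achievable \cite{ghz}.

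We write $U_i$, $\Rev$ and $\Wel=\Rev+\sum_iU_i$ for the expected utilities, revenue and welfare per round. A profile of strategies is a \emph{$\delta$-equilibrium} if no buyer can raise $U_i$ by more than $\delta$, and an \emph{equilibrium} if $\delta=0$. It may be mixed and asymmetric.\footnote{We assume the measurability needed to average over private distributions and mixed strategies. The equilibria that we construct are pure, and are checked against every plan.} For a common population, $W$ and $V$ denote the expected highest and second highest of $K$ independent draws from $F$. They are the welfare and the revenue of the second price auction without reserve. We assume $W>0$ and set
\[
\kappa=K\eps/W .
\]

\paragraph{Results.} Section \ref{sec:buyer} gives the exact utility that a buyer can guarantee against all $\eps$-regret sellers, and characterizes the pure monotone equilibria of arbitrary asymmetric markets. Section \ref{sec:sharing} contains the main theorem: for a common population, every equilibrium has $|\Rev-V|\le5W\min\{1,\kappa\}^{1/4}$, and this is tight up to a factor $20$. Section \ref{sec:robust} extends the upper bound on revenue to sellers who only learn lazy reserves, and locates the number of revisions at which the equivalence breaks down.

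\paragraph{Related techniques.} The use of virtual bids as the strategic variable is due to \cite{tang,abeille}. Leaders facing no-regret or approximately optimal followers are studied for finite games in \cite{dss,gan}. Sharing a little surplus with the other party to gain robustness is a known device \cite{madarasz}. Our analysis needs a stability inequality for first price auctions (Lemma \ref{lem:fp}), which appears to be new. The closest results are the uniqueness of exact equilibria with i.i.d.\ values \cite{chawla}, and square-root revenue bounds for approximate correlated equilibria with publicly known values \cite{agrawal,chemla}. Section \ref{sec:epochs} uses classical constructions for repeated games \cite{benoit,abreu}, and the observation of Conlon \cite{conlon} that a tiny terminal incentive can be amplified backwards in time.

\section{The strategic reaction of a buyer to a learning seller}\label{sec:buyer}

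We describe a bid distribution by its nonincreasing quantile function $b(q)$, with $q$ uniform on $(0,1)$, and a value distribution by $v(q)$. Let $\bar R$ be the least concave nondecreasing majorant of $q\mapsto q\,b(q)$. The \emph{virtual bid} is $\Phi=\bar R'(q)\in[0,1]$. It is the positive part of the ironed virtual value, and is almost surely a nondecreasing function of the bid. We use Myerson's theorem in the following form \cite{myerson,monteiro}, where $x_i$ is the allocation of buyer $i$.
\begin{description}
\item[(M1)] In any truthful auction, the expected payment of buyer $i$ is at most $\E[\Phi_ix_i]$.
\item[(M2)] Suppose that each $x_i$ is a function of the virtual bids, is nondecreasing in $\Phi_i$, and vanishes when $\Phi_i=0$. Then some payments make the auction truthful with equality in (M1).
\end{description}
In particular the optimal revenue is $\E\max_i\Phi_i$. By \emph{the optimal auction} we mean the one that serves the highest positive virtual bid, with ties broken uniformly.

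A buyer can choose his virtual bids \cite{tang,abeille}. For a nondecreasing $y:[0,1]\to[0,1]$, let $\beta_y$ be the monotone plan that bids
\[
\frac1q\int_0^q y(v(s))\,ds
\]
at quantile $q$ of his own value distribution. Its virtual bid at value $v$ is $y(v)$. For a regular distribution with virtual value $\psi$, the choice $y=\psi^+$ is thresholding at the monopoly price \cite{nedelec,source}.

Fix the strategies of the rivals of buyer $i$, and let $H=H_i$ be the cdf of their highest virtual bid. For $v\sim F=F_i$ and $\rho>0$, define
\[
a_\rho(v,y)=\frac1\rho\int_{y-\rho(v-y)}^{y}H(s)\,ds,
\qquad
\Usec(F,H)=\sup_{\rho>0}\Big\{\E\max_{0\le y\le v}a_\rho(v,y)-\frac\eps\rho\Big\}.
\]
Letting $\rho\to\infty$ shows that $\Usec\ge0$. We compare it with the best utility in a first price auction against the competition $H$,
\[
B(F,H)=\E\max_{0\le s\le v}(v-s)H(s).
\]

\begin{theorem}[Robust Stackelberg value]\label{thm:value}\leavevmode
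\begin{enumerate}
\item[(a)] For each $\rho>0$, the largest maximizer $y_\rho(v)$ of $a_\rho(v,\cdot)$ on $[0,v]$ is nondecreasing in $v$. The plan $\beta_{y_\rho}$ earns at least $\E\,a_\rho(v,y_\rho(v))-\eps/\rho$ against every $\eps$-regret seller.
\item[(b)] Suppose that distributions are known and that the rivals use fixed plans. For every bid distribution of buyer $i$, there is an $\eps$-optimal auction in which no plan with this bid distribution earns more than $\Usec(F,H)$.
\item[(c)] Let $U\ge0$. If $\Usec\le U$, then $\sqrt B\le\sqrt U+\sqrt\eps$. If $B\le U+\sqrt{2\eps U}$, then $\Usec\le U$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:char}
Let the distributions $F_1,\dots,F_K$ be known and arbitrary. Fix a profile of monotone plans and an auction that is $\eps$-optimal for it. They form an equilibrium outcome for some $\eps$-regret seller if and only if $U_i\ge\Usec(F_i,H_i)$ for every $i$.
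\end{corollary}

The proofs are in Appendix \ref{app:buyer}. By part (c), a regret of $\eps$ lets the seller impose a penalty of order $\sqrt\eps$ on a buyer who deviates, and no larger one.

\paragraph{Example with uniform competition.} If $H(s)=s$ on $[0,1]$, maximizing a quadratic gives $y_\rho(v)=\frac{1+\rho}{2+\rho}v$ and $a_\rho(v,y_\rho(v))=v^2/(4+2\rho)$. Hence
\begin{equation}\label{eq:uniform}
\Usec=\Big(\tfrac12\sqrt{\E v^2}-\sqrt{\eps/2}\Big)_+^2 .
\end{equation}
The buyer raises his virtual bid above the first price bid $v/2$, which makes it costly for the seller to reject him.

\section{Welfare sharing at equilibrium}\label{sec:sharing}

\subsection{Revenue equivalence for every no-regret seller}

\begin{theorem}[Revenue equivalence]\label{thm:main}
Let the buyers come from a common population, with $F$ arbitrary. For every $\eps$-regret seller and every $\delta$-equilibrium,
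\begin{equation}\label{eq:main}
(W-\Wel)+\big(\sqrt{\Rev}-\sqrt V\big)^2\le4\sqrt{K\eps W}+2K(\eps+\delta).
\end{equation}
Moreover $|U_i-(W-V)/K|\le C_K(\sqrt\eps+\delta)^{1/2}$ for every $i$, where $C_K$ depends only on $K$. In an exact equilibrium,
\[
|\Rev-V|\le5W\min\{1,\kappa\}^{1/4}
\qquad\text{and}\qquad
\Wel\ge(1-6\sqrt\kappa)\,W .
\]
\end{theorem}

The proof uses only that $U_i\ge\Usec(F,H_i)-\delta$. The conclusion therefore holds as soon as every buyer does as well as his robust strategy, which requires no knowledge of the algorithm beyond $\eps$. The main step is the following inequality.

\begin{lemma}[Stability of the first price auction]\label{lem:fp}
Let $\Phi_1,\dots,\Phi_K$ be any independent random variables in $[0,1]$. Let $S=\E\max_i\Phi_i$, and let $H_i$ be the cdf of $\max_{j\ne i}\Phi_j$. Then for every $F$,
\[
\sum_{i=1}^KB(F,H_i)\ \ge\ W-S+\big(\sqrt S-\sqrt V\big)^2 .
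\]
\end{lemma}

In a first price auction with i.i.d.\ values, the bidders' total gain from deviating is thus at least the welfare loss plus $(\sqrt S-\sqrt V)^2$. The proof replaces the $K$ bid distributions by their geometric mean, and then lets a bidder at quantile $q$ bid as if he were at quantile $q/t$. Both proofs are in Appendix \ref{app:sharing}.

\paragraph{Consequence for the seller.} Let $M$ be the optimal revenue for $K$ independent draws from $F$. A seller who knows only $F$ earns $M$ with a fixed truthful auction that ignores all past bids. Suppose that $M>V$. By Theorem \ref{thm:main}, every algorithm with regret
\[
\eps\le\frac WK\Big(\frac{M-V}{10W}\Big)^4
\]
earns at least $(M-V)/2$ less per round than this fixed auction, in every equilibrium. So no-regret learning causes a linear loss on \emph{every} population for which the second price auction is not already optimal.

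\subsection{The fourth root is optimal}

\begin{theorem}[Tightness]\label{thm:tight}
Let all buyers have the known distribution $F$, and suppose that $F^{K-1}$ is Lipschitz on $\mathbb R$. There is $c>0$ such that, for all $\eps\le1$ and $|\theta|\le c\,\eps^{1/4}$, some $\eps$-regret seller has a pure, symmetric and efficient equilibrium with $\Rev=(1+\theta)V$.

For $F(v)=v^{1/(K-1)}$ we have $V=W/2$, and the conclusion holds for all $\eps>0$ and $|\theta|\le\frac12\min\{1,\kappa\}^{1/4}$. In particular, the revenues $V\pm\frac14W\min\{1,\kappa\}^{1/4}$ both occur.
\end{theorem}

The proof is in Appendix \ref{app:sharing}. The exponent comes from two square roots. A regret of $\eps$ buys a penalty of order $\sqrt\eps$, and this penalty holds the bids at a distance of order $\eps^{1/4}$ from their first price levels.

For $F(v)=v^{1/(K-1)}$, the virtual bids $y(v)=v$ make $H$ uniform and leave the buyers no utility. Since $\E v^2=W/K$, Equation \eqref{eq:uniform} and Corollary \ref{cor:char} show that this is an equilibrium for some seller when $\kappa\ge1/2$. As $\kappa$ grows from $0$ to $1/2$, the best revenue thus rises from the second price revenue to the whole surplus.

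\section{Robustness of the equivalence to the rules of the game}\label{sec:robust}

\subsection{Robustness to the class of auctions}\label{sec:lazy}

Many sellers only optimize reserve prices. In a \emph{lazy auction}, ties are broken by a uniformly random order, and the item is offered only to the top bidder $i$. The price is the maximum of the second bid and a reserve $r_i$, which may depend on anything except the current bid of $i$. A bid distribution is \emph{quasi-regular} \cite{source} if $p\mapsto p\,\Prob(b\ge p)$ is quasi-concave. For such bids, the best lazy auction uses the monopoly reserves.

\begin{theorem}[Lazy reserves]\label{thm:lazy}
Let all buyers have the known distribution $F$, and suppose that it is regular, i.e., that $q\,v(q)$ is concave. Suppose that for every profile of bid distributions the seller runs a lazy auction whose revenue is within $\eps$ of the best lazy auction. Then in every $\delta$-equilibrium,
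\[
\sqrt{\Rev}\le\sqrt V+\big(2\sqrt{K\eps W}+\eps+K\delta\big)^{1/2}.
\]
The same holds if the plans and the seller's guarantee are both restricted to quasi-regular bid distributions.
\end{theorem}

The proof is in Appendix \ref{app:lazy}. The second form covers the two-stage seller of \cite{source}, with $\eps$ equal to her exploration fraction $\alpha$, as well as any sampled or adaptive version of her rule with small regret. It applies to all equilibria in quasi-regular strategies, including mixed and asymmetric ones.

\subsection{Robustness to revisions of the strategies: a phase transition}\label{sec:epochs}

We now relax commitment. All buyers have the known distribution $F$, and time is divided into $N$ epochs. In each epoch the buyers choose new plans, possibly at random, and the seller applies an $\eps$-regret rule. The bid distributions are then made public. The choice of plans and the seller's rule may depend on the public history, so buyers can reward and punish each other. Payoffs are summed over epochs. We consider \emph{perfect public equilibria}, in which the continuation strategies form an equilibrium after every public history.

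Let $\mathcal R_N^-$ and $\mathcal R_N^+$ be the infimum and the supremum of the total revenue over all such sellers and equilibria.

\begin{theorem}[Phase transition in $N$]\label{thm:epochs}
Suppose that $F^{K-1}$ is Lipschitz on $\mathbb R$. Let $\eps\le1/e$ and $L=\log_2\ln(1/\eps)$.
\begin{enumerate}
\item[(a)] For fixed $N$, as $\eps\to0$, we have $\max_\pm|\mathcal R_N^\pm-NV|=\Theta\big(\eps^{2^{-N-1}}\big)$.
\item[(b)] For all $N$ and $\eps$, with constants that depend only on $F$ and $K$,
\[
\mathcal R_N^-=NV-(N-L)_+\,V+O(1),
\qquad
\mathcal R_N^+=NV+(N-L)_+\,(W-V)+O(1).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:epochs}. Let $\eps\to0$ with $N/L\to c$. If $c\le1$, the revenue per epoch tends to $V$ for every seller and every equilibrium. If $c>1$, its extreme values tend to $V/c$ and $V/c+(1-1/c)W$. Some commitment is therefore necessary for revenue equivalence, and the theorem says how much.

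\section{Conclusion}

The return to second price revenue, observed in \cite{tang,abeille,nedelec,source} for particular rules, is a consequence of no-regret learning itself. A seller can escape it only by accepting regret against truthful buyers, or if the buyers react to each other often enough. We determined the order of the first effect and the threshold for the second.

Three limitations remain. For a fixed asymmetric market, Corollary \ref{cor:char} describes the pure monotone equilibria but gives no closed form for their revenue. Theorem \ref{thm:lazy} bounds revenue only from above and needs regularity. Finally, the sellers in our tightness results know $F$ and observe the bid distributions exactly. We do not claim that the bound $\tilde O(T^{-1/8})$, which Theorem \ref{thm:main} gives for algorithms with regret $\tilde O(\sqrt T)$, is attained at horizon $T$.

\appendix

\section{Proof of results in Section \ref{sec:buyer}}\label{app:buyer}

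We drop the index $i$. Let $Y\sim H$ be the highest virtual bid of the rivals. It is independent of $(v,\Phi)$. Define
\[
w(s)=\E(s-Y)^+=\int_{-\infty}^sH,
\qquad
\sigma=\Phi-\rho(v-\Phi).
\]
The function $w$ is convex, and $\rho\,a_\rho(v,y)=w(y)-w\big((1+\rho)y-\rho v\big)$.

\subsection{Proof of Theorem \ref{thm:value}(a)}

Since $w$ is convex, $a_\rho$ has increasing differences in $(v,y)$. The interval $[0,v]$ also increases with $v$, so the largest maximizer is nondecreasing.

Let $x$ be the buyer's allocation. The optimal revenue is $\E Y+\E(\Phi-Y)^+$. By (M1), the seller earns at most $\E[\Phi x+Y(1-x)]$, and the buyer pays at most $\E[\Phi x]$. These facts hold for each realized profile of distributions and plans. Averaging over the profiles gives
\[
\eps\ge\E\big[(\Phi-Y)^+-(\Phi-Y)x\big],
\qquad
U\ge\E[(v-\Phi)x].
\]
Therefore
\[
\rho U+\eps\ge\E(\Phi-Y)^+-\E[(\sigma-Y)x]\ge\E[w(\Phi)-w(\sigma)]=\rho\,\E\,a_\rho(v,\Phi).
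\]
Under the plan $\beta_{y_\rho}$ we have $\Phi=y_\rho(v)$. \qed

\subsection{Proof of Theorem \ref{thm:value}(b) and Corollary \ref{cor:char}}

In a truthful auction the allocation is nondecreasing in the bid. By the rearrangement inequality, the monotone plan is the best one among those with a given bid distribution. We fix this plan.

\paragraph{A convex program.} Let $\mathcal Z$ be the set of nondecreasing $z:[0,1]\to[0,1]$ with $z(0)=0$. Draw $\xi$ uniformly from $[0,1]$. The rank $\zeta=H(Y-)+\xi\,(H(Y)-H(Y-))$ is uniform and nondecreasing in $Y$, and $Y=H^{-1}(\zeta)$ almost surely.

For $z\in\mathcal Z$, serve the buyer if $\zeta<z(\Phi)$. Otherwise serve the rival with the highest virtual bid, provided that it is positive. This allocation satisfies (M2). The buyer's utility and the seller's regret are then
\[
U(z)=\E[(v-\Phi)z(\Phi)],
\qquad
\Reg(z)=\E\Big[w(\Phi)-\Phi z(\Phi)+\int_0^{z(\Phi)}H^{-1}\Big].
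\]
The first is linear in $z$ and the second is convex. Both are continuous along pointwise convergent sequences, and $\mathcal Z$ is convex and sequentially compact by Helly's theorem. The choice $z(y)=H(y-)$ has regret $0<\eps$, so Slater's condition holds. Hence
\[
\min\{U(z):\Reg(z)\le\eps\}=\sup_{\lambda\ge0}\ \min_{z\in\mathcal Z}\ \{U(z)+\lambda(\Reg(z)-\eps)\}.
\]
It remains to bound the inner minimum by $\Usec$ for each $\lambda$. For $\lambda=0$, take $z=0$.

\paragraph{Bounding the Lagrangian.} Let $\lambda=1/\rho$. Let $s=s(\Phi)$ be the $L^2$ projection of $\sigma$ on the closed convex cone of nondecreasing functions of $\Phi$. Then
\begin{equation}\label{eq:iso}
\E[(\sigma-s)\,g(\Phi)]\le0
\qquad\text{and}\qquad
\E[\sigma\mid s]=s,
\end{equation}
for every bounded nondecreasing $g$. The inequality holds because $s+tg$ is in the cone for $t\ge0$. The identity holds because $s\pm t\,h(s)$ is in the cone for Lipschitz $h$ and small $t$.

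Take $z(\Phi)=H(s(\Phi)-)$. If $\Prob(\Phi=0)>0$, then \eqref{eq:iso} with $g=-\one_{\{0\}}$ gives $s(0)\le\E[\sigma\mid\Phi=0]\le0$, so $z(0)=0$. Otherwise we may set $z(0)=0$. Thus $z\in\mathcal Z$. Since $z$ is a function of $s$, we have $\E[\sigma z]=\E[sz]$, and
\[
\rho\,U(z)+\Reg(z)=\E\,w(\Phi)-\E\Big[\sigma z-\int_0^{z}H^{-1}\Big]=\E[w(\Phi)-w(s)].
\]
Put $y=(s+\rho v)/(1+\rho)$. Then $s=y-\rho(v-y)$ and $y-\Phi=(s-\sigma)/(1+\rho)$. Convexity of $w$ and \eqref{eq:iso} with $g=H$ give
\[
\E\,w(y)\ge\E\,w(\Phi)+\frac{\E[H(\Phi)(s-\sigma)]}{1+\rho}\ge\E\,w(\Phi).
\]
Hence $U(z)+\Reg(z)/\rho\le\E\,a_\rho(v,y)$. For $y\notin[0,v]$ we have $a_\rho(v,y)\le0=a_\rho(v,v)$. So the right side is at most $\E\max_{0\le y\le v}a_\rho(v,y)$, which proves (b).

\paragraph{The corollary.} Necessity follows from (a). For sufficiency, the seller runs the given auction at the given profile. If the bid distribution of exactly one buyer differs, she runs the auction from (b) against him. At all other profiles she runs the optimal auction. A buyer who changes his bid distribution earns at most $\Usec(F_i,H_i)\le U_i$. A buyer who keeps it cannot improve on his monotone plan. \qed

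\subsection{Proof of Theorem \ref{thm:value}(c)}

For $s\in[0,v]$ and $y=(s+\rho v)/(1+\rho)$, we have $a_\rho(v,y)\ge(v-s)H(s)/(1+\rho)$. Hence
\[
\Usec\ge\sup_{\rho>0}\Big\{\frac B{1+\rho}-\frac\eps\rho\Big\}=\big(\sqrt B-\sqrt\eps\big)_+^2,
\]
which gives the first claim.

For the second, let $B(v)=\max_{0\le s\le v}(v-s)H(s)$. Integrating $H(s)\le B(v)/(v-s)$ gives $\rho\,a_\rho(v,y)\le B(v)\ln(1+\rho)$ for $y\le v$. So $\Usec\le U$ provided that $B\ln(1+\rho)-\rho U\le\eps$ for all $\rho>0$. This is clear if $B\le U$. If $U<B\le U+\sqrt{2\eps U}$, the maximum over $\rho$ is
\[
B\ln\frac BU-B+U=\int_U^B\ln\frac xU\,dx\le\frac{(B-U)^2}{2U}\le\eps .
\]
This proves (c). \qed

\section{Proof of results in Section \ref{sec:sharing}}\label{app:sharing}

From now on $v(q)$ is the quantile function of $F$. Let $k(q)=K(1-q)_+^{K-1}$, which is the density of the minimum of $K$ independent uniform variables. For $t>0$ define
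\[
W(t)=\int_0^1v(q)\,k(q/t)\,dq,
\qquad\text{so that } W(1)=W .
\]
Differentiating gives
\[
t^2W'(t)=\int_0^{\min\{t,1\}}v(q)\,K(K-1)\,q\,(1-q/t)^{K-2}\,dq .
\]
This is nondecreasing in $t$ and equals $V$ at $t=1$. So $W'(t)\le V/t^2$ for $t<1$ and $W'(t)\ge V/t^2$ for $t>1$. It follows that
\begin{equation}\label{eq:Wt}
W(t)\ge W+V-V/t\qquad\text{for all }t>0 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:fp}}

Write $B_i=B(F,H_i)$. Let $G_j$ be the cdf of $\Phi_j$, let $G=(\prod_jG_j)^{1/K}$, and let $g(q)=\min\{s:G(s)\ge1-q\}$. The variable $\max_j\Phi_j$ has cdf $G^K$, so $S=\int_0^1g\,k$.

The geometric mean of $H_1,\dots,H_K$ is $G^{K-1}$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\sum_iH_i(g(q))\ge K\,G(g(q))^{K-1}\ge k(q).
\end{equation}
Fix $t>0$. In each $B_i$, let the value $v(q)$ bid $g(q/t)$ whenever $q<t$ and $g(q/t)\le v(q)$. All other values earn at least $0$. Using \eqref{eq:amgm} and then \eqref{eq:Wt},
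\[
\sum_iB_i\ge\int_0^{\min\{t,1\}}\big(v(q)-g(q/t)\big)\,k(q/t)\,dq\ge W(t)-tS\ge W+V-\frac Vt-tS .
\]
The supremum over $t$ is $W+V-2\sqrt{VS}=W-S+(\sqrt S-\sqrt V)^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Revenue and welfare.} The buyers draw their distributions and plans independently. Their equilibrium virtual bids $\Phi_i$ are therefore independent, and their values are i.i.d.\ with law $F$. In particular $\Wel\le W$. With $S=\E\max_i\Phi_i$, the regret bound gives $\Rev\le S\le\Rev+\eps$.

By Theorem \ref{thm:value}(a), $U_i+\delta\ge\Usec(F,H_i)\ge0$. By part (c), $B_i\le(\sqrt{U_i+\delta}+\sqrt\eps)^2$. We sum over $i$, and use Cauchy--Schwarz with $\sum_iU_i=\Wel-\Rev\le W$:
\begin{align}
\sum_iB_i&\le\Wel-\Rev+K(\eps+\delta)+2\sqrt{K\eps(W+K\delta)}\notag\\
&\le\Wel-\Rev+2\sqrt{K\eps W}+2K(\eps+\delta).\label{eq:Bupper}
\end{align}
On the other hand, Lemma \ref{lem:fp} and $\sqrt S\le\sqrt{\Rev}+\sqrt\eps$ give
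\[
\sum_iB_i\ge W+V-2\sqrt{V\,\Rev}-2\sqrt{V\eps}.
\]
Since $V\le KW$, the two bounds together yield \eqref{eq:main}.

Let $\delta=0$. Then $U_i\ge0$, so both $\Rev$ and $V$ lie in $[0,W]$. This settles the case $\kappa>1$. For $\kappa\le1$, the right side of \eqref{eq:main} is at most $6W\sqrt\kappa$. This gives the welfare bound, and also
\[
|\Rev-V|\le2\sqrt W\,\big|\sqrt{\Rev}-\sqrt V\big|\le2\sqrt6\,W\kappa^{1/4}\le5W\kappa^{1/4}.
\]

\paragraph{Individual utilities.} Let $\tau=\sqrt\eps+\delta$. We may assume $\tau\le1$, and constants may depend on $K$. By \eqref{eq:main}, both $\Rev$ and $S$ equal $V+O(\sqrt\tau)$.

Let $\|\cdot\|$ be the $L^2$ norm for the measure $(v(q)-g(q))^+dq$. Put $h_i=(H_i\circ g)^{1/2}$ and $\gamma=(G\circ g)^{(K-1)/2}$. Then $\|h_i\|^2\le B_i$, and $K\|\gamma\|^2\ge W-S$ by \eqref{eq:amgm}. The geometric mean of the $h_i$ is $\gamma$, so $\sum_ih_i\ge K\gamma$. Expanding the squares and using \eqref{eq:Bupper},
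\[
\sum_i\|h_i-\gamma\|^2\le\sum_i\|h_i\|^2-K\|\gamma\|^2\le\sum_iB_i-(W-S)=O(\tau).
\]
Since $\|\gamma\|\le1$, it follows that
\[
U_i\ge B_i-2\sqrt\eps-\delta\ge\|\gamma\|^2-2\|h_i-\gamma\|-2\tau\ge\frac{W-V}K-O(\sqrt\tau).
\]
The matching upper bound follows from $\sum_iU_i\le W-\Rev\le W-V+O(\sqrt\tau)$. \qed

\subsection{Proof of Theorem \ref{thm:tight}}

Let $Z\sim F^{K-1}$ be the highest rival value, and let $\ell$ bound its density. Let $\varphi(v)=\E[Z\mid Z\le v]$ be the first price equilibrium bid, with $\varphi=0$ where $F=0$. It is nondecreasing, and it is continuous and positive where $F>0$. It increases strictly whenever $F$ does, and $\varphi\le\E Z<1$.

Let $a=1+\theta$, with $|\theta|\le1/2$ and $a\,\E Z\le1$. Let $P_\theta$ be the profile in which every buyer uses $\beta_{a\varphi}$ and the seller runs the optimal auction. The highest value wins almost surely, and each buyer pays $\E[a\varphi(v)\one_{Z\le v}]=\E[aZ\one_{Z\le v}]$. So the revenue is $aV$, and each buyer earns
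\[
U_\theta=\E[(v-aZ)\one_{Z\le v}]=(W-aV)/K .
\]

Here $H(s)=\Prob(a\varphi(Z)\le s)$. If this probability is positive, the event is almost surely $\{Z\le z\}$ for some $z$ with $a\varphi(z)\le s$. For fixed $v$ we then have $(v-s)H(s)\le\E[(v-aZ)\one_{Z\le z}]$. Hence $B\le\E(v-aZ)^+$, and
\begin{equation}\label{eq:gain}
B-U_\theta\le\E\big[\,|v-aZ|\,\one\{Z\text{ lies between }v\text{ and }v/a\}\big]\le\frac{\ell\,\theta^2\,\E v^2}{2a}\le\ell\,\theta^2\,\E v^2 .
\end{equation}
By Theorem \ref{thm:value}(c) and Corollary \ref{cor:char}, $P_\theta$ is an equilibrium for some $\eps$-regret seller whenever $U_\theta\ge0$ and
\[
\ell\,\theta^2\,\E v^2\le\sqrt{2\eps\,U_\theta}.
\]
Since $F$ has no atom, $U_0>0$. The first claim follows for $c$ small enough.

For $F(v)=v^{1/(K-1)}$, the variable $Z$ is uniform, so $\ell=1$ and $\varphi(v)=v/2$. Also $W=K\,\E v^2$ and $V=W/2$. For $|\theta|\le1/2$ we get $U_\theta\ge W/(4K)$, so the condition holds whenever $\theta^4\le\kappa/2$. This covers the stated range. \qed

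\section{Proof of results in Section \ref{sec:lazy}}\label{app:lazy}

Let $\Delta=2\sqrt{K\eps W}+\eps+K\delta$. Bidding $0$ earns at least $0$, so $\Rev\le W+K\delta$. This proves Theorem \ref{thm:lazy} when $\kappa\ge1$. We assume from now on that $\eta=\sqrt\kappa<1$, and fix $t\in(0,1)$. Let $\Lambda(q)=\int_0^qv$, a concave function.

\paragraph{Notation.} Fix the rivals' bids and the seller's randomness, and let $y$ be the highest rival bid. Buyer $i$ is the top bidder when his bid lies in $I_i$, which is $[y,\infty)$ or $(y,\infty)$. He wins when it lies in a half-line $J_i\subseteq I_i$ chosen by the seller, and he then pays $\inf J_i$. For a given plan, write
\[
Q(J)=\Prob(b\in J),
\qquad
R(J)=(\inf J)\,Q(J),
\qquad
R^*(I)=\sup_{J\subseteq I}R(J).
\]
We abbreviate $[p,\infty)$ to $p$. These functions of $p$ are left-continuous, and their values on open half-lines are their right limits. The best lazy revenue is $\sum_i\E\,R_i^*(I_i)$. The seller's regret is thus the sum of the nonnegative terms $\E[R_i^*(I_i)-R_i(J_i)]$.

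\paragraph{A deviation.} Given a plan, define for $p\ge0$
\[
\tilde Q(p)=\max\{q\in[0,1]:\ pq\le tR^*(p)+\eta\Lambda(q)\}.
\]
By concavity, the feasible $q$ form the interval $[0,\tilde Q(p)]$. The function $\tilde Q$ is nonincreasing and left-continuous. It equals $1$ at $0$ and vanishes for $p>1$. So it describes a bid distribution on $[0,1]$, and we consider the monotone plan with this distribution. We have $\tilde Q\ge tQ$, and
\begin{equation}\label{eq:tildeR}
\tilde R(p)\le tR^*(p)+\eta\Lambda(\tilde Q(p)),
\qquad\text{with equality if }\tilde Q(p)<1 .
\end{equation}
Let $p_0=\max\{p:\tilde Q(p)=1\}$. Then $\tilde R$ increases on $[0,p_0]$ and is nonincreasing afterwards, so the new plan is quasi-regular.

We claim that for $y\le p$,
\begin{equation}\label{eq:lazyreg}
\tilde R^*(y)-\tilde R(p)\ge\eta\,\big[\Lambda(\tilde Q(y))-\Lambda(\tilde Q(p))\big].
\end{equation}
If $p\le p_0$, the right side is $0$. If $y>p_0$, the claim follows from the equality in \eqref{eq:tildeR} at $y$ and at $p$, since $R^*$ is nonincreasing. Finally let $y\le p_0<p$. Every $p'\in(p_0,p]$ satisfies $p'>tR^*(p')+\eta\Lambda(1)$. Letting $p'\downarrow p_0$ gives $\tilde R^*(y)\ge p_0\ge tR^*(p)+\eta\Lambda(1)$, and the claim follows from \eqref{eq:tildeR}.

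At price $p$ the new plan earns $\Lambda(\tilde Q(p))-\tilde R(p)$. By \eqref{eq:tildeR} and \eqref{eq:lazyreg}, this is at least
\[
(1-\eta)\Lambda(\tilde Q(p))-tR^*(p)\ \ge\ (1-\eta)\Lambda(tQ(y))-tR^*(y)-\frac{\tilde R^*(y)-\tilde R(p)}\eta .
\]
Taking right limits extends this bound to all half-lines $J\subseteq I$.

\paragraph{Summing the equilibrium conditions.} Let $m_i=Q_i(I_i)$. Suppose that buyer $i$ applies the deviation to whichever plan his strategy selects. The law of $I_i$ does not change, and the seller's regret is still at most $\eps$. Hence
\[
U_i+\delta\ge(1-\eta)\,\E\Lambda(tm_i)-t\,\E R_i^*(I_i)-\eps/\eta .
\]
In equilibrium, $\sum_i\E R_i^*(I_i)\le\Rev+\eps$. Also $\Wel\le\sum_i\E\Lambda(m_i)$, because an event of probability $m$ carries value at most $\Lambda(m)$. Summing over $i$ gives
\begin{equation}\label{eq:lazysum}
(1-t)\,\Rev\le\sum_i\E[\Lambda(m_i)-\Lambda(tm_i)]+\eta\sum_i\E\Lambda(m_i)+\frac{K\eps}\eta+\eps+K\delta .
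\end{equation}

Generate the bids from independent uniform quantiles $q_1,\dots,q_K$. Almost surely, buyer $i$ is the top bidder exactly when $q_i\le m_i$, and $m_i$ is independent of $q_i$. So for every bounded nonincreasing $\chi$,
\[
\sum_i\E\int_0^{m_i}\chi=\E\,\chi(q_{\mathrm{top}})\le\E\,\chi(\min_iq_i)=\int_0^1\chi\,k .
\]
The choice $\chi=v$ gives $\sum_i\E\Lambda(m_i)\le W$. Next take $\chi(q)=v(q)-t\,v(tq)$. This is $1-t$ times the slope of the concave curve $q\,v(q)$ between $tq$ and $q$, so it is nonincreasing. With \eqref{eq:Wt} we get
\[
\sum_i\E[\Lambda(m_i)-\Lambda(tm_i)]\le W-W(t)\le V(1-t)/t .
\]
Now \eqref{eq:lazysum} gives $\Rev\le V/t+\Delta/(1-t)$. The infimum over $t$ is $(\sqrt V+\sqrt\Delta)^2$. The deviation is quasi-regular, so the proof also applies to the restricted game. \qed

\section{Proof of results in Section \ref{sec:epochs}}\label{app:epochs}

Let $u=(W-V)/K$. All constants depend only on $F$ and $K$.

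\subsection{Bounds on all equilibria}

Let $e_n$ be the supremum, over all sellers and equilibria of the game with $n$ epochs, of the distance from the total revenue to $nV$ and from any buyer's total utility to $nu$. Then $e_0=0$.

After any first epoch, each continuation utility is within $e_{n-1}$ of $(n-1)u$. The play of the first epoch is therefore a $2e_{n-1}$-equilibrium of the game of Section \ref{sec:framework}. By Theorem \ref{thm:main}, there is $C\ge1$ such that $x_n=\sqrt\eps+e_n$ satisfies
\[
x_n\le x_{n-1}+C\sqrt{x_{n-1}} .
\]
Let $A=(C+1)^2$ and $n_0=\max\{0,\lfloor L-\log_2\ln A\rfloor\}$. We claim that
\begin{equation}\label{eq:xn}
x_n\le A\,\eps^{2^{-n-1}}\qquad\text{for }0\le n\le n_0 .
\end{equation}
This holds for $n=0$. For $1\le n\le n_0$, induction gives $x_{n-1}\le A\eps^{2^{-n}}=A\exp(-2^{L-n})\le1$. So $x_n\le(C+1)\sqrt{x_{n-1}}$, which proves \eqref{eq:xn}. This gives the upper bound in (a), and it gives (b) for $N\le n_0$.

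Let $N>n_0$. The last $n_0$ epochs yield revenue at least $n_0V-A$, and the others at least $0$. Each buyer can secure $n_0u-A$ by bidding $0$ until the last $n_0$ epochs and then following his strategy. Total welfare is at most $NW$. Hence
\begin{equation}\label{eq:outer}
n_0V-A\le\mathcal R_N^-\le\mathcal R_N^+\le NV+(N-n_0)(W-V)+KA .
\end{equation}

\subsection{Construction of equilibria}

Let $E_n$ be the set of all $x$ such that, for some seller, a pure equilibrium of the game with $n$ epochs gives every buyer total utility $x$.

We build an equilibrium with $n+1$ epochs from a profile of monotone plans and two elements of $E_n$, a reward and a punishment. The seller runs the optimal auction in the first epoch. If the bid distributions are as prescribed, play continues with the seller and equilibrium of the reward, and otherwise with those of the punishment. A buyer who keeps his bid distribution cannot gain. A buyer who changes it earns at most $B(F,H)\le1$ in the first epoch: by (M2) his utility is $\E[(v-\Phi)x_i]$, and he wins only if his virtual bid is the highest.

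\paragraph{Step 1: amplification.} By Theorem \ref{thm:tight}, $[u,u+d_1]\subseteq E_1$ with $d_1=c\,\eps^{1/4}V/K$. Suppose that $[nu,nu+d_n]\subseteq E_n$. For $d\in[0,d_n]$, let $\theta=\min\{1/2,\sqrt{d/\ell}\}$. Play $P_{-\theta}$, with reward $nu+d$ and punishment $nu$. By \eqref{eq:gain}, a deviation gains at most $\ell\theta^2\le d$ in the first epoch, so this is an equilibrium. Its utility is $(n+1)u+d+\theta V/K$, which is continuous in $d$. So $[(n+1)u,(n+1)u+d_{n+1}]\subseteq E_{n+1}$, where
\[
d_{n+1}=d_n+\frac VK\min\big\{1/2,\sqrt{d_n/\ell}\big\}.
\]
All these equilibria allocate efficiently on the path of play.

Choose $c_1\in(0,1]$ with $d_1\ge c_1^2\eps^{1/4}$ and $d_{n+1}\ge d_n+c_1\min\{1,\sqrt{d_n}\}$. By induction, $d_n\ge c_1^2\,\eps^{2^{-n-1}}$. The equilibrium with utility $Nu+d_N$ has revenue $NV-Kd_N$, which completes (a).

For $n\ge L$ we have $d_n\ge c_1^2e^{-1/2}$, and from then on $d_n$ grows by at least a constant per step. So $d_{n_1}\ge2$ for some $n_1$ with $L\le n_1\le L+O(1)$. Put $\underline x=n_1u$.

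\paragraph{Step 2: a lasting punishment.} We show by induction that $[\underline x,\underline x+2]\subseteq E_n$ for all $n\ge n_1$. The punishment is always $\underline x$.
\begin{itemize}
\item For $x\in[\underline x+1,\underline x+2]$, the buyers first use the virtual bids $y(v)=v$, which earn $0$, and the reward is $x$. A deviation earns at most $1+\underline x\le x$.
\item For $x\in[\underline x,\underline x+1]$, the buyers first all bid $1$, which earns $-m$ with $m=(1-\E v)/K\in[0,1]$. The reward is $x+m$. Here $B=0$, so a deviation earns at most $\underline x\le x$.
\end{itemize}

\paragraph{Step 3: extreme revenues.} Let $N>n_1$ and $a\in(0,1]$. In the first $N-n_1$ epochs the buyers use the virtual bids $y(v)=av$, which give revenue $aW$ and nonnegative utilities. They then play the efficient equilibrium of Step 1 with utility $\underline x+2$. After any change of bid distribution in the first phase, play switches to the equilibrium with utility $\underline x$ from Step 2.

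At any epoch of the first phase, conforming earns at least $\underline x+2$ from then on, and deviating earns at most $\underline x+1$. So this is an equilibrium. Its total revenue is
\[
(N-n_1)\,aW+n_1W-K(\underline x+2)=(N-n_1)\,aW+n_1V-2K .
\]
Since $n_0$ and $n_1$ are both $L+O(1)$, the choices $a=1$ and $a\to0$ match the two sides of \eqref{eq:outer} up to $O(1)$. If $n_0<N\le n_1$, both sides of \eqref{eq:outer} are already $NV+O(1)$. This proves (b). \qed

\end{document}
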